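# Frictionless Hamiltonian Descent and the Oracle Complexity of Hidden Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f$ is hidden convex if $f\circ\varphi$ is convex for a change of variables $\varphi$ that the algorithm cannot access. The known general guarantees for reaching error $\epsilon$ are $\tilde O(\epsilon^{-1})$ exact gradients and $\tilde O(\epsilon^{-3})$ stochastic gradients.

We show that Frictionless Hamiltonian Descent, with randomized integrators, recovers the optimal convex exponents whenever $\varphi$ is a bi-Lipschitz map between compact convex sets and has a Lipschitz derivative. It reaches expected error $\epsilon$ with $O(\epsilon^{-1/2})$ gradients if $f$ is smooth, and with $O(\epsilon^{-2})$ stochastic subgradients if these have a bounded second moment.

The analysis uses only the existence of a suitable $\zeta$-Lipschitz vector field. The two rates carry factors $\sqrt\zeta$ and $\zeta$, and we prove that both are optimal, in high dimension and at small $\epsilon$, over functions with such a field.

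If $\varphi$ is only assumed Lipschitz, we prove that every randomized algorithm needs $\Omega(\epsilon^{-1})$ exact gradients, or $\Omega(\epsilon^{-3})$ stochastic gradients of bounded variance, in high dimension. Thus hidden convexity alone does not permit acceleration, while a regular change of variables does.

## 1 Introduction

Two classical facts describe a particle that moves without friction. Its total energy is constant, and its average kinetic energy is determined by the forces acting on it. The second fact is the virial theorem. Neither requires a convex potential. We use them to study the problem

$$f_*=\min_{x\in\mathcal C}f(x),$$

where $\mathcal C\subseteq\mathbb R^d$ is closed and convex and $f$ may be nonconvex.

For $\mathcal C=\mathbb R^d$, the Hamiltonian Flow is

$$\dot x=v,\qquad \dot v=-\nabla f(x).\tag{1}$$

Frictionless Hamiltonian Descent (Frictionless-HD) releases the particle from rest, follows (1) for some time, discards the velocity, and repeats. Wang [1] proved an accelerated rate for strongly convex quadratics. Fu and Wibisono [2] and Wang et al. [3] obtained accelerated rates for smooth convex functions.

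We consider *hidden convex* functions. For these there is a bijection $\varphi$ from a convex set $\mathcal U$ onto $\mathcal C$ such that $f\circ\varphi$ is convex. The algorithm sees gradients of $f$ and has no access to $\varphi$. Policy optimization is a standard example: the objective is convex in the occupancy measure, whose dependence on the policy involves the transition probabilities [5].

Fatkhullin, He and Hu [4] assume that $\varphi$ is $\Lambda$-Lipschitz. Put $D=\Lambda\operatorname{diam}\mathcal U$. For $L$-smooth $f$ and gradient variance $\sigma^2$, they show that projected stochastic gradient descent reaches error $\epsilon$ within

$$\tilde O\!\left(\frac{LD^2}{\epsilon}+\frac{L\sigma^2D^4}{\epsilon^3}\right)\tag{2}$$

queries. The exponents for convex problems are $1/2$ and $2$. They leave open whether Nesterov acceleration is possible and whether the exponent $3$ is tight. We answer both questions.

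Throughout, $f$ is locally Lipschitz. If it is not differentiable, $\nabla f(x)$ denotes a measurable choice of Fréchet subgradient, assumed to exist. That is, $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-o(\|y-x\|)$ for $y\in\mathcal C$.

**Definition 1.** Let $\zeta\ge1$, $D\ge0$ and $\mu\in(0,\infty]$. A map $X:\mathcal C\to\mathbb R^d$ is a *$(\zeta,D,\mu)$-virial field* for $f$ if, for all $x,y\in\mathcal C$,

- **(V1)** $\langle\nabla f(x),X(x)\rangle\ge f(x)-f_*$;
- **(V2)** $\|X(x)-X(y)\|\le\zeta\|x-y\|$;
- **(V3)** $\|X(x)\|^2\le D^2+(f(x)-f_*)/\mu$;
- **(V4)** $\langle\nu,X(x)\rangle\ge0$ for every $\nu$ in the normal cone of $\mathcal C$ at $x$.

For a convex function on a bounded set, one can take $X(x)=x-x_*$ and $\zeta=1$. A regular change of variables carries this field to another virial field (Lemma 7). The next lemma shows why this is useful.

**Lemma 1.** *Let $f$ be smooth on $\mathbb R^d$, and let $X$ satisfy (V1) and (V2). The flow (1) started from $(x_0,0)$ satisfies*

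$$\frac1T\int_0^T(f(x_t)-f_*)\,dt\le\frac{2\zeta}{2\zeta+1}(f(x_0)-f_*)+\frac{\|X(x_T)\|\,\|v_T\|}{(2\zeta+1)T}.$$

*Proof.* For almost every $t$, we have $\frac d{dt}\langle X(x_t),v_t\rangle\le\zeta\|v_t\|^2-(f(x_t)-f_*)$. Energy conservation gives $\|v_t\|^2=2(f(x_0)-f(x_t))$. Substitute and integrate. ∎

So a reset at a random time removes a fraction of order $1/\zeta$ of the gap, once $T$ is large enough. Algorithm 1 implements this. It uses bounds on the constants in Definition 1, but never evaluates $X$ or $\varphi$.

> **Algorithm 1: Frictionless-HD with a randomized integrator**
>
> **Input:** $x^1\in\mathcal C$, a bound $\Delta_1\ge f(x^1)-f_*$, a target $\epsilon$, an integrator, and a function $Q(\cdot)\ge1$.
>
> For $k=1,2,\dots$, while $\Delta_k>\epsilon$:
> 1. With $\Delta=\Delta_k$ and $Q=Q(\Delta)$, set
> $$R^2=D^2+\frac{3\Delta}\mu,\quad \eta=\frac{R^2}{Q\Delta},\quad N=\Big\lceil\sqrt{Q/\zeta}\,\Big\rceil,\quad \theta=\frac1{200\min\{\zeta,Q\}}.$$
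> 2. Draw $\tau$ uniformly from $\{1,\dots,N\}$.
> 3. Run the integrator with parameter $\eta$ for $\tau$ steps from $(x^k,0)$. Call its output $x^{k+1}$.
> 4. Set $\Delta_{k+1}=(1-\theta)\Delta_k$.
>
> **Output:** the last iterate.

Our results are as follows. Errors and query counts are in expectation.

- **Convex rates under a regular change of variables.** Suppose $\mathcal U$ is compact and $\varphi$ is bi-Lipschitz with a Lipschitz derivative. Then Frictionless-HD needs $O(\epsilon^{-1/2})$ exact gradients for smooth $f$. It needs $O(\epsilon^{-2})$ stochastic subgradients of bounded second moment, without smoothness of $f$ (Theorem 4).
- **Sharp dependence on the field.** With a $(\zeta,D,\infty)$-virial field, the leading terms are $D\sqrt{\zeta L/\epsilon}$ and $\zeta G^2D^2/\epsilon^2$, where $G^2$ bounds the second moment (Theorems 2 and 3). In high dimension, these are optimal over this class for $\zeta$ between an absolute constant and $LD^2/\epsilon$ or $G^2D^2/\epsilon^2$, respectively (Theorem 5).
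- **No acceleration from hidden convexity alone.** If $\varphi$ is only assumed Lipschitz, then (2) is optimal up to logarithms among all randomized algorithms in high dimension. This holds even when $f\circ\varphi$ is a multiple of $\|u\|^2$ (Theorem 6).

**More related works.** Velocity resets for (1) go back to Teel, Poveda and Le [6], and random integration times were used in [2]. The closest analysis to ours is [3, Lemma 2], which is the case $X=x-x_*$ of the inequality behind Lemma 1. The derivative of the logarithmic map plays a similar role in Riemannian acceleration [7], where the dynamics use the metric in which $f$ is convex. Acceleration for quasar-convex functions [8, 9] requires descent along straight lines to the minimizer, which hidden convexity does not provide. Rates $\tilde O(\epsilon^{-2})$ are known for particular hidden convex problems, through variance reduction [10] or estimates of the Jacobian of the transformation [11]. We use neither.

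Our integrators borrow exponential waiting times from [9, 12, 13], sampling on a segment from [14], and unbiased random truncation from [15, 16]. Our lower bounds use Nesterov's chain [17], its flattening near zero [18], random rotations [19], and randomly revealed coordinates [20]. Yue, Fang and Lin [21] ruled out acceleration under the Polyak–Łojasiewicz inequality. That inequality does not supply a change of variables with a controlled Lipschitz constant, and constructing one is the main step in Section 5.

## 2 Theoretical analysis of Frictionless Hamiltonian Descent with a virial field

We first isolate what an integrator must satisfy. Considering $Q\ge\zeta$ and $Q<\zeta$ separately shows that

$$N/\theta\le400\sqrt{\zeta Q},\qquad \theta Q\le N^2/200.\tag{3}$$

In the next lemma, $\delta_t$ is an expected gap, $k_t$ is an expected kinetic energy, and $\beta$ bounds the energy added per step.

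**Lemma 2.** *Let $0\le\beta\le\Delta/(400\sqrt{\zeta Q})$. Suppose that $\delta_t,k_t\ge0$ satisfy, for $1\le m\le N$,*

$$\textbf{(Energy)}\qquad\delta_m+k_m\le\Delta+m\beta,$$

$$\textbf{(Virial)}\qquad\sum_{t=1}^m\delta_t\le\sqrt{2Q\Delta k_m}+7\zeta\sum_{t=1}^{m-1}k_t+\frac\Delta{10}.$$

*Then $\frac1N\sum_{t=1}^N\delta_t\le(1-\theta)\Delta$.*

*Proof.* By (3), $N\beta\le\theta\Delta$. Hence $a_t:=(1+\theta)\Delta-\delta_t\ge k_t$. If the conclusion fails, then $\sum_{t\le N}a_t<2\theta N\Delta$, so some $m\ge N/2$ has $k_m\le4\theta\Delta$.

For this $m$, the left side of (Virial) is at least $(\frac12-2\theta)N\Delta\ge0.49N\Delta$. On the right, the first term is at most $0.2N\Delta$ by (3). The second vanishes if $N=1$. Otherwise $\zeta\theta=1/200$, and it is at most $0.07N\Delta$. The right side is therefore at most $0.37N\Delta$, a contradiction. ∎

**Lemma 3.** *If $Q(\cdot)$ is nonincreasing, Algorithm 1 takes at most*

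$$400\sum_{i\ge0:\;2^i\epsilon<\Delta_1}\sqrt{\zeta\,Q(2^i\epsilon)}$$

*integrator steps.*

*Proof.* Over the iterations with $\Delta_k\in(2^i\epsilon,2^{i+1}\epsilon]$, the values of $\theta$ sum to at most $\log2+1/200<1$. Apply (3). ∎

For the rest of this section, $\mathcal C=\mathbb R^d$, $f$ is $L$-smooth, and $f$ has a $(\zeta,D,\mu)$-virial field. We assume $\mu\le L$, since $\mu$ can always be decreased. A query at $y$ returns a vector $g$ satisfying, conditionally on the past,

$$\mathbb Eg=\nabla f(y),\qquad\mathbb E\|g-\nabla f(y)\|^2\le\sigma^2+\tfrac12\|\nabla f(y)\|^2.\tag{4}$$

The relative noise term will be useful in Section 3.

Starting with $v_0=0$, draw independent $s_t\sim\mathrm{Exp}(1)$ and set

$$y_t=x_t+s_tv_t,\qquad v_{t+1}=v_t-\eta g_t,\qquad x_{t+1}=y_t-\eta g_t,\tag{5}$$

where $g_t$ is the answer at $y_t$. The output after $\tau$ steps is $x_\tau$. We use

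$$Q(\Delta)=\max\left\{\frac{4LR^2}\Delta,\ \zeta\Big(\frac{400\sigma^2R^2}{\Delta^2}\Big)^2\right\}.\tag{6}$$

Then $Q\ge1$ and $L\eta\le1/4$, and $\beta=\eta\sigma^2$ meets the bound in Lemma 2.

**Lemma 4.** *Suppose $\mathbb Ef(x_0)-f_*\le\Delta$. Then $\delta_t=\mathbb Ef(x_t)-f_*$ and $k_t=\mathbb E\|v_t\|^2/(2\eta)$ satisfy (Energy) and (Virial) along (5).*

*Proof.* Put $e_t=\mathbb Ef(y_t)-f_*$. Integration by parts against the exponential density gives $e_t-\delta_t=\mathbb E\langle\nabla f(y_t),v_t\rangle$. Together with smoothness, this yields

$$k_{t+1}=k_t-(e_t-\delta_t)+\tfrac\eta2\mathbb E\|g_t\|^2,$$

$$\delta_{t+1}\le e_t-\eta\,\mathbb E\|\nabla f(y_t)\|^2+\tfrac\eta8\mathbb E\|g_t\|^2.$$

By (4), $\mathbb E\|g_t\|^2\le\frac32\mathbb E\|\nabla f(y_t)\|^2+\sigma^2$. It follows that

$$\delta_{t+1}+k_{t+1}\le\delta_t+k_t+\beta,\qquad\delta_{t+1}\le e_t+\beta.\tag{7}$$

The first inequality gives (Energy).

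Smoothness also gives $f(x+w)-f_*\le2(f(x)-f_*)+L\|w\|^2$. Thus $e_t\le2\delta_t+4L\eta k_t\le3\Delta$ for $t\le N$. By (V3), $\mathbb E\|X(y_t)\|^2\le R^2$.

Now sum by parts:

$$\eta\sum_{t=0}^{m-1}\langle X(y_t),g_t\rangle=-\langle X(y_{m-1}),v_m\rangle+\sum_{t=1}^{m-1}\langle X(y_t)-X(y_{t-1}),v_t\rangle.$$

Since $y_t-y_{t-1}=(s_t+1)v_t-v_{t-1}$, condition (V2) bounds the expectation of the last sum by $3\zeta\sum_{t=1}^{m-1}\mathbb E\|v_t\|^2$. By (V1) and Cauchy–Schwarz,

$$\sum_{t=0}^{m-1}e_t\le R\sqrt{2k_m/\eta}+6\zeta\sum_{t=1}^{m-1}k_t.$$

Finally, use $R^2/\eta=Q\Delta$, the second inequality in (7), and $N\beta\le\theta\Delta$. ∎

Write $\log_+t=\max\{1,\log t\}$.

**Theorem 1.** *Let $f$ be $L$-smooth on $\mathbb R^d$ and have a $(\zeta,D,\mu)$-virial field with $\mu\le L$. Under (4), Algorithm 1 with (5) and (6) returns $\hat x$ with $\mathbb Ef(\hat x)-f_*\le\epsilon$ after*

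$$O\!\left(D\sqrt{\frac{\zeta L}\epsilon}+\sqrt{\frac{\zeta L}\mu}\log_+\frac{\Delta_1}\epsilon+\frac{\zeta\sigma^2D^2}{\epsilon^2}+\frac{\zeta\sigma^2}{\mu\epsilon}\right)$$

*queries.*

*Proof.* Lemmas 2 and 4 give $\mathbb Ef(x^k)-f_*\le\Delta_k$ by induction. Moreover,

$$\sqrt{\zeta Q(\Delta)}\le2\sqrt{\zeta L\Big(\frac{D^2}\Delta+\frac3\mu\Big)}+400\zeta\sigma^2\Big(\frac{D^2}{\Delta^2}+\frac3{\mu\Delta}\Big).$$

Sum this bound as in Lemma 3. ∎

## 3 Frictionless Hamiltonian Descent for constrained and hidden convex problems

Now $\mathcal C$ is any closed convex set, and $\Pi$ is the projection onto it. All queries are made in $\mathcal C$.

**Exact gradients.** Let $f$ be $L$-smooth on $\mathcal C$, and put $\lambda=1/(4L)$. Define the Moreau envelope

$$f_\lambda(y)=\min_{x\in\mathcal C}\Big\{f(x)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

The minimizer $p=p(y)$ is the fixed point of $x\mapsto\Pi(y-\lambda\nabla f(x))$, which is a $\frac14$-contraction. Hence $p(\cdot)$ is $\frac43$-Lipschitz. The standard formula $\nabla f_\lambda(y)=(y-p)/\lambda$ then shows that $f_\lambda$ is $10L$-smooth on $\mathbb R^d$. Also, $\min f_\lambda=f_*$, and $f_\lambda\le f$ on $\mathcal C$.

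Let $p_0=\Pi(y)$ and $p_{j+1}=\Pi(y-\lambda\nabla f(p_j))$.

**Lemma 5.** *Suppose that $f$ has a $(\zeta,D,\mu)$-virial field.*

1. *The function $f_\lambda$ has a $(3\zeta,\sqrt2D,\tilde\mu)$-virial field on $\mathbb R^d$, where $1/\tilde\mu=2/\mu+\lambda$.*
2. *An estimator of $\nabla f_\lambda(y)$ satisfying (4) with $\sigma=0$ can be computed from four gradients of $f$ in expectation.*
3. *We have $f(p_1)-f_*\le2(f_\lambda(y)-f_*)$.*

*Proof.* For the first claim, take $\tilde X(y)=X(p)+\frac12(y-p)$. Its Lipschitz constant is at most $\frac43\zeta+\frac76\le3\zeta$. Optimality of $p$ gives $\nabla f_\lambda(y)=\nabla f(p)+\nu$ for a normal vector $\nu$ at $p$. By (V1) and (V4),

$$\langle\nabla f_\lambda(y),\tilde X(y)\rangle\ge f(p)-f_*+\frac{\|y-p\|^2}{2\lambda}=f_\lambda(y)-f_*.$$

Condition (V3) follows from $\|\tilde X\|^2\le2\|X(p)\|^2+\frac12\|y-p\|^2$.

For the second claim, note that $\|p_j-p\|\le4^{-j}\|y-p\|$. Draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$, and set

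$$\hat p=p_2+2^J(p_{J+2}-p_{J+1}).$$

Then $\mathbb E\hat p=p$, and the variance is at most

$$\sum_{j\ge1}2^j\,(5/4)^2\,16^{-j-1}\|y-p\|^2\le\tfrac12\|y-p\|^2.$$

The estimator $(y-\hat p)/\lambda$ has expected cost $\mathbb E(J+2)=4$.

For the last claim, observe that $p_1$ minimizes $\langle\nabla f(p_0),x\rangle+\|x-y\|^2/(2\lambda)$ over $\mathcal C$. Compare with $x=p$ and use smoothness twice:

$$f(p_1)\le f_\lambda(y)+\tfrac L2\big(\|p-p_0\|^2+\|p_1-p_0\|^2\big)\le f_\lambda(y)+2L\|y-p\|^2.$$

The last term is at most $f_\lambda(y)-f_*$. ∎

**Theorem 2.** *Let $f$ be $L$-smooth on $\mathcal C$ and have a $(\zeta,D,\mu)$-virial field. Frictionless-HD on $f_\lambda$, followed by one projected gradient step, returns $\hat x\in\mathcal C$ with $\mathbb Ef(\hat x)-f_*\le\epsilon$. The expected number of exact gradients and projections is*

$$O\!\left(D\sqrt{\frac{\zeta L}\epsilon}+\sqrt{\zeta\Big(1+\frac L\mu\Big)}\log_+\frac{\Delta_1}\epsilon\right).$$

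*Proof.* By Lemma 5, Theorem 1 applies to $f_\lambda$. Run it with target $\epsilon/2$, and return the point $p_1$ associated with its output. ∎

**Stochastic subgradients.** We next drop smoothness and assume

$$\mathbb Eg=\nabla f(y),\qquad\mathbb E\|g\|^2\le G^2.\tag{8}$$

On any segment, the Fréchet subgradient gives the derivative of $f$ wherever that derivative exists. Therefore

$$f(x)-f(x-v)=\int_0^1\langle\nabla f(x-sv),v\rangle\,ds.\tag{9}$$

In particular, $f$ is $G$-Lipschitz.

Starting with $v_0=0$, draw independent uniform $s_t\in[0,1]$ and set

$$y_t=x_t-s_tv_t,\qquad x_{t+1}=\Pi(x_t+v_t-\eta g_t),\qquad v_{t+1}=x_{t+1}-x_t.\tag{10}$$

Here $g_t$ is again the answer at $y_t$, which lies on the previous segment. The output after $\tau$ steps is $x_{\tau-1}$. We use

$$Q(\Delta)=\zeta\max\big\{1,(400G^2R^2/\Delta^2)^2\big\}.\tag{11}$$

Then $\beta=\eta G^2$ meets the bound in Lemma 2.

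**Lemma 6.** *Suppose that $f$ has a $(\zeta,D,\mu)$-virial field and $\mathbb Ef(x_0)-f_*\le\Delta$. Then $\delta_t=\mathbb Ef(x_{t-1})-f_*$ and $k_t=\mathbb E\|v_t\|^2/(2\eta)$ satisfy (Energy) and (Virial) along (10).*

*Proof.* Put $x_{-1}=x_0$. Nonexpansiveness of $\Pi$ gives $\|v_{t+1}\|\le\|v_t-\eta g_t\|$. By (9), $\mathbb E\langle g_t,v_t\rangle=\delta_{t+1}-\delta_t$. Thus $\delta_{t+1}+k_{t+1}\le\delta_t+k_t+\beta/2$ for every $t$. This proves (Energy), and it gives $\mathbb E\|X(x_m)\|^2\le R^2$ for $m\le N$.

The vector $v_t-v_{t+1}-\eta g_t$ is normal to $\mathcal C$ at $x_{t+1}$. By (V4) and (V2),

$$\begin{aligned}
\eta\langle X(y_t),g_t\rangle&\le\langle X(x_{t+1}),v_t-v_{t+1}\rangle+\zeta\eta(\|v_t\|+\|v_{t+1}\|)\|g_t\|\\
&\le\langle X(x_t),v_t\rangle-\langle X(x_{t+1}),v_{t+1}\rangle+\zeta\big(\|v_t\|^2+3\eta\|v_t\|\|g_t\|+\eta^2\|g_t\|^2\big).
\end{aligned}$$

The last bracket is at most $3\|v_t\|^2+\frac{17}8\eta^2\|g_t\|^2$. Also,

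$$\mathbb Ef(y_t)-f_*\ge\delta_{t+1}-G\,\mathbb E\|v_t\|\ge\delta_{t+1}-k_t-\beta/2.$$

Summing over $0\le t<m$ and using (V1), we obtain

$$\sum_{t=1}^m\delta_t\le\sqrt{2Q\Delta k_m}+7\zeta\sum_{t=1}^{m-1}k_t+3\zeta m\beta.$$

Since $Q\ge\zeta$, the last term is at most $3\zeta\theta\Delta=3\Delta/200$. ∎

**Theorem 3.** *Let $f$ have a $(\zeta,D,\mu)$-virial field on $\mathcal C$, and assume (8). Let $\Delta_1$ be the largest root of $\Delta^2=G^2(D^2+\Delta/\mu)$. Algorithm 1 with (10) and (11) returns $\hat x\in\mathcal C$ with $\mathbb Ef(\hat x)-f_*\le\epsilon$ after*

$$O\!\left(\frac{\zeta G^2D^2}{\epsilon^2}+\frac{\zeta G^2}{\mu\epsilon}\right)$$

*queries.*

*Proof.* By (V1) and (V3), $f-f_*\le\Delta_1$ everywhere. Lemmas 2 and 6 give the error bound. For $\Delta\le\Delta_1$ we have $\Delta\le GR$, so $\sqrt{\zeta Q}=400\zeta G^2R^2/\Delta^2$. Apply Lemma 3. ∎

**Hidden convex functions.** Let $\mathcal U$ be compact and convex. We call a bijection $\varphi:\mathcal U\to\mathcal C$ *regular* if it is $C^1$ near $\mathcal U$, its Jacobian $\varphi'$ is $B$-Lipschitz with $\|\varphi'\|\le\Lambda$ on $\mathcal U$, and $\varphi^{-1}$ is $\Lambda'$-Lipschitz. Put

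$$D=\Lambda\operatorname{diam}\mathcal U,\qquad\zeta=\max\{1,\ \Lambda'(\Lambda+B\operatorname{diam}\mathcal U)\}.\tag{12}$$

**Lemma 7.** *If $\varphi$ is regular and $f\circ\varphi$ is convex, then $f$ has a $(\zeta,D,\infty)$-virial field. If $f\circ\varphi$ is $m$-strongly convex, the same field is a $(\zeta,0,m/(2\Lambda^2))$-virial field.*

*Proof.* Let $u_*$ minimize $f\circ\varphi$. For $x=\varphi(u)$, define

$$X(x)=\varphi'(u)(u-u_*).$$

The curve $x(t)=\varphi(u+t(u_*-u))$ stays in $\mathcal C$ and has initial velocity $-X(x)$. This proves (V4). Convexity gives $f(x(t))\le f(x)-t(f(x)-f_*)$, and letting $t\downarrow0$ proves (V1). Conditions (V2) and (V3) follow from (12). In the strongly convex case, use $\|u-u_*\|^2\le2(f(x)-f_*)/m$. ∎

**Theorem 4.** *Let $f\circ\varphi$ be convex for a regular $\varphi$, and define $D,\zeta$ by (12). Without access to $\varphi$, Frictionless-HD reaches expected error $\epsilon$ using*

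1. *$O\big(D\sqrt{\zeta L/\epsilon}+\sqrt\zeta\log_+(\Delta_1/\epsilon)\big)$ exact gradients in expectation, if $f$ is $L$-smooth;*
2. *$O(\zeta G^2D^2/\epsilon^2)$ stochastic subgradients, under (8).*

*If $f\circ\varphi$ is $m$-strongly convex and $\mu=m/(2\Lambda^2)$, the respective bounds are $O\big(\sqrt{\zeta(1+L/\mu)}\log_+(\Delta_1/\epsilon)\big)$ and $O(\zeta G^2/(\mu\epsilon))$.*

*Proof.* Combine Lemma 7 with Theorems 2 and 3. ∎

For example, consider a finite discounted Markov decision process whose initial distribution has full support. The map $\pi(a\mid s)=u(s,a)/\sum_bu(s,b)$ from occupancy measures to policies is regular. For smooth concave utilities, Theorem 4 improves the $O(1/\epsilon)$ exact policy gradients of [5] to $O(1/\sqrt\epsilon)$, with constants depending on the process.

## 4 Lower bounds for problems with a virial field

An algorithm may now be any randomized adaptive procedure. It queries points of a ball $\mathcal C$ centered at the origin, and receives the exact value and an unbiased gradient estimate. A class *requires $T$ queries* if every algorithm with expected error at most $\epsilon$ on the whole class makes at least $T$ queries in expectation on some member. Below, $c$ and $C$ denote positive absolute constants.

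The hard function consists of $K$ convex problems, each of which stays invisible until its predecessor has been partly solved. Fix an even $K\ge2$ and an integer $n\ge1$.

Let $\rho(t)=(|t|-\frac12)_+^2-t+\frac34$. This function is convex and $2$-smooth, and it satisfies $\frac12(t-1)^2\le\rho(t)\le(t-1)^2$. For $a\in\mathbb R^n$, with $a_{n+1}=0$, put

$$h(a)=\frac1n\sum_{i=1}^n\rho\big(n^{3/2}(a_i-a_{i+1})\big).$$

Then $h$ is convex and $8n^2$-smooth. It vanishes at the point $a_i^*=(n+1-i)n^{-3/2}$, and $\|a^*\|\le1$. Telescoping and Cauchy–Schwarz give

$$h(a)\ge\tfrac12\|a-a^*\|^2.\tag{13}$$

Fix two smooth functions on $[0,\infty)$:

- $\gamma$ is nondecreasing, equals $0$ on $[0,\frac18]$, and equals $1$ on $[\frac14,\infty)$;
- $b$ satisfies $-1\le b'\le0$, equals $3-t$ on $[0,2]$, and vanishes on $[4,\infty)$.

Split $z\in\mathbb R^{Kn}$ into $K$ consecutive blocks. Let $h_j$ be the value of $h$ on block $j$, and let $h_0=0$. Define

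$$F(z)=\sum_{j=1}^K\big[h_j+\gamma(h_{j-1})\,b(h_j)\big].$$

Its minimum is $0$, attained at $z^*=(a^*,\dots,a^*)$. We also have

$$\sum_jh_j\le F\le\min\Big\{25\sum_jh_j,\ \sum_jh_j+3K\Big\}.\tag{14}$$

Call an index a *key* if it is among the first $\lceil n/2\rceil$ indices of one of the first $K/2$ blocks. Put $\alpha=n^{-3/2}/4$. We say that $z$ is *stalled at the key $k$* if $|z_i|<\alpha$ for all $i\ge k$.

**Lemma 8.** *The function $F$ is $Cn^2$-smooth. If $z$ is stalled at $k$, then $F(z)\ge K$ and $\partial_iF(z)=0$ for all $i>k$. If also $n=1$, then $|\partial_kF(z)|\le C$.*

*Proof.* The derivative of $F$ with respect to $h_j$ is

$$m_j=1+\gamma(h_{j-1})b'(h_j)+\gamma'(h_j)b(h_{j+1}),$$

where the last term is absent for $j=K$. Hence

$$0\le m_j\le C,\qquad m_j\ge1\ \text{ if }h_{j-1}\le\tfrac18\text{ or }h_j\ge4.\tag{15}$$

The Hessian in $(h_1,\dots,h_K)$ is tridiagonal with bounded entries. Its $(i,j)$ entry vanishes unless $h_i,h_j\le4$. Since $\|\nabla h\|^2\le16n^2h$, the chain rule gives the smoothness bound.

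Suppose that $k$ is the $l$-th index of block $j$. The terms of $h_j$ with index at least $l$ lie in the linear part of $\rho$. Their sum is

$$\frac1n\Big(\tfrac34(n-l+1)-n^{3/2}z_k\Big)\ge\frac14,$$

which involves no coordinate beyond $k$. In the same way, each later block has value in $(\frac12,1)$. Every summand of $F$ after the $j$-th therefore equals $3$ near $z$, and there are at least $K/2$ of them. The last claim follows from (15) and $\rho'(z_k)=-1$. ∎

Let $W\in\mathbb R^{d\times Kn}$ have orthonormal columns $w_i$. Set

$$\mathcal C=\{\|x\|\le8\sqrt K\},\qquad F_W(x)=F(W^\top x),\qquad x_*=Wz^*.$$

Note that $\|x_*\|\le\sqrt K$. Decompose $y=x-x_*$ orthogonally as $y_1+\dots+y_{K+1}$. Here $y_j$ lies in the span of the $j$-th block of columns for $j\le K$, and $y_{K+1}$ is orthogonal to all columns. With $s_j=\sum_{i\le j}\|y_i\|^2$, define

$$\omega_j=\frac1{(1+s_{j-1})(1+s_j)},\qquad Z=\sum_{j=1}^{K+1}\omega_jy_j,\qquad X=128\big(KZ+\sqrt K\,y\big).\tag{16}$$

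The field $Z$ concentrates on the first unsolved block. Its weights telescope:

$$\sum_{i\le j}\omega_i\|y_i\|^2=\frac{s_j}{1+s_j}.\tag{17}$$

**Lemma 9.** *The field $X$ is a $(512K,1280K,\infty)$-virial field for $F_W$ on $\mathcal C$. Moreover,*

$$\langle X(x),x\rangle\ge128\sqrt K\,\|x\|\big(\|x\|-2\sqrt K\big).\tag{18}$$

*Proof.* By (17), $\|Z\|\le1$. This gives (V3) and (18), and (18) gives (V4). Since $\omega_j\le1$ and $\|\nabla\log\omega_j\|\le2$, the Jacobian of $Z$ has norm at most $1+2\|Z\|\le3$. This gives (V2).

For (V1), convexity of $h$ yields

$$\langle\nabla F_W,Z\rangle\ge\sum_j\omega_jm_jh_j\ge0,\qquad\langle\nabla F_W,y\rangle\ge\sum_jm_jh_j\ge0.$$

If all $h_j\le\frac18$, the second sum is at least $F_W$, and we are done.

Otherwise, let $j$ be the first index with $h_j>\frac18$. Then $m_i\ge1$ for $i\le j$. If $s_j\ge1$, the first sum is at least $\frac14$ by (13) and (17). If $s_j<1$, it is at least $\omega_jh_j\ge\frac1{32}$.

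Every summand of $F$ with $h_i<4$ is at most $4$. So (15) shows that the second sum is at least $F_W-4K$. Combining the two bounds gives $\langle\nabla F_W,X\rangle\ge F_W$. ∎

We next give a version of the rotation argument of [19, 20]. Consider differentiable functions $f_W(x)=\Phi(W^\top x,\|x\|^2)\ge0$ with the following property:

$$x\in\mathcal C,\quad W^\top x\text{ stalled at }k\quad\Longrightarrow\quad f_W(x)\ge K/2\ \text{ and }\ \partial_{z_i}\Phi=0\text{ for }i>k.\tag{19}$$

For $p\in(0,1]$, define the *$p$-oracle* as follows. It finds the smallest key $k$ at which $W^\top x$ is stalled. In the formula for $\nabla f_W$, it multiplies $\partial_{z_k}\Phi$ by $\xi/p$, where $\xi$ is a fresh Bernoulli$(p)$ variable. If there is no such key, it returns the exact gradient. This oracle is unbiased, with variance $(1/p-1)(\partial_{z_k}\Phi)^2$.

**Lemma 10.** *Assume (19), and let $d$ be a sufficiently large polynomial in $K,n,1/p$. Suppose that, for every $W$, an algorithm makes at most $Kn/(128p)$ calls to the $p$-oracle in expectation. Then its output satisfies $\mathbb Ef_W(\hat x)\ge K/4$ for some $W$.*

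*Proof.* List the keys as $k_1<\dots<k_P$, so that $P\ge Kn/4$. Put $k_{P+1}=Kn+1$ and $T=\lfloor P/(8p)\rfloor+1$. Treat the output as a query, repeated after the algorithm stops, and consider the first $T$ queries.

Draw $W$ uniformly. Condition on the algorithm's randomness and on all the Bernoulli variables. Let

$$r_t=\min\{P,\xi_1+\dots+\xi_t\},\qquad I_t=\{i:i<k_{r_t+1}\}.$$

Define an auxiliary run whose $t$-th answer omits the terms $w_i\,\partial_{z_i}\Phi$ with $i\notin I_t$. In this run, $x_t$ is determined by the vectors $W^\top x_s$ for $s<t$ and the columns indexed by $I_{t-1}$.

Let $V_{t-1}$ be the span of those columns and the earlier queries. An orthogonal map fixing $V_{t-1}$ pointwise changes none of these observations. It therefore preserves the conditional law of $W$.

Let $e_t$ be the normalized component of $x_t$ orthogonal to $V_{t-1}$, or $0$ if that component vanishes. The invariance gives $\mathbb E\langle w_i,e_t\rangle^2\le1/(d-T-Kn)$. Choose $\iota=\alpha/(16\sqrt{KnT})$. For polynomially large $d$, with probability at least $7/8$, we have $|\langle w_i,e_t\rangle|\le\iota$ for all $i$ and all $t\le T$.

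On this event, the Gram matrix of the columns and the nonzero $e_t$ is at least $\frac12I$. Expand $x_t$ in $e_1,\dots,e_t$ and the columns indexed by $I_{t-1}$. The coefficient vector has norm at most $\sqrt2\|x_t\|$. Hence

$$|\langle w_i,x_t\rangle|\le8\sqrt{2KT}\,\iota<\alpha\qquad(i\notin I_{t-1}).$$

Thus $W^\top x_t$ is stalled at $k_{r_{t-1}+1}$ as long as $r_{t-1}<P$. By (19), the omitted terms of the answer are then zero. So the auxiliary and actual runs agree, and $f_W(x_t)\ge K/2$.

Now remove the conditioning. Markov's inequality gives $\mathbb P(r_{T-1}=P)\le1/8$. It also shows that the algorithm makes $T$ or more calls with probability at most $1/4$. Therefore $f_W(\hat x)\ge K/2$ with probability at least $1/2$. ∎

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for $\zeta\ge C_0$, in a dimension polynomial in the parameters. Consider functions on a ball that have a $(\zeta,D,\infty)$-virial field and satisfy $f(0)-f_*\le24\epsilon$.*

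1. *If $\zeta\le LD^2/\epsilon$, the $L$-smooth members with gradient variance at most $\sigma^2$ require*
$$\Omega\!\left(D\sqrt{\frac{\zeta L}\epsilon}+\frac{\zeta\sigma^2D^2}{\epsilon^2}\right)$$
*queries.*
2. *If $\zeta\le G^2D^2/\epsilon^2$, the members with an oracle satisfying (8) require $\Omega(\zeta G^2D^2/\epsilon^2)$ queries.*

*Proof.* Take an even $K$ comparable to $\zeta/C_0$. Put $\ell=D/(1280K)$ and

$$f(x)=\frac{8\epsilon}KF_W(x/\ell),\qquad x\in\ell\,\mathcal C.$$

By Lemma 9, $\ell X(x/\ell)$ is a $(\zeta,D,\infty)$-virial field. The initial gap is at most $24\epsilon$, because $F(0)\le3K$. The function $f$ is $C\epsilon Kn^2/D^2$-smooth, and gradients are scaled by $C\epsilon/D$. By Lemmas 8 and 10, these instances require $Kn/(128p)$ queries.

For the first term of part 1, take $p=1$ and $n=\lfloor cD\sqrt{L/(\epsilon K)}\rfloor$. This is at least $1$ when $C_0$ is large. For the second term, take $n=1$ and $1/p=\max\{1,c\sigma^2D^2/\epsilon^2\}$. Lemma 8 bounds the variance by $\sigma^2$.

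For part 2, take $n=1$. The second moment on the ball is at most $C(\epsilon/D)^2(K+1/p)$. For large $C_0$, the choice $1/p=cG^2D^2/\epsilon^2$ is therefore admissible. ∎

These bounds match Theorems 2 and 3 up to absolute constants.

## 5 Lower bounds for hidden convex problems with a Lipschitz change of variables

The remaining task is to make the hard function hidden convex. We modify it near its minimizer and near the boundary. We then straighten its level sets along the flow of $-X$.

Take $n=1$, and keep the notation of Section 4. Define

$$q_1=F_W-\frac K2,\qquad q_2=\frac{\|y\|^2}{100},\qquad q_3=4\|x\|^2-40K.$$

Let $\vartheta_1,\vartheta_2,\vartheta_3$ be independent, with a fixed smooth even density supported in $[-\frac1{16},\frac1{16}]$. Put

$$\hat f=\mathbb E\max_i(q_i+K\vartheta_i).$$

Then $\hat f\ge\max_iq_i$, with equality if the largest $q_i$ exceeds the others by more than $K/8$. Also, $\nabla\hat f=\sum_i\pi_i\nabla q_i$, where $\pi_i\ge0$ and $\sum_i\pi_i=1$. The weight $\pi_i$ vanishes if $q_i<\max_jq_j-K/8$.

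Let $\mathcal S=\{x\in\mathcal C:\|y\|^2\ge K/100\}$.

**Lemma 11.** *The function $\hat f$ is $C$-smooth on $\mathcal C$ and satisfies (19), with $|\partial_{z_k}\Phi|\le C$ at points stalled at $k$. It equals $216K$ on $\partial\mathcal C$, and it equals $q_2$ where $\|y\|^2\le K/100$. On $\mathcal S$,*

$$\langle\nabla\hat f,X\rangle\ge c\big(K+\pi_3K^{3/2}\big).\tag{20}$$

*Proof.* The smoothed maximum has second derivatives $O(1/K)$. Each $q_i$ is $C$-smooth, with $\|\nabla q_i\|\le C\sqrt K$ on $\mathcal C$. This gives the smoothness bound.

Each $q_i$ is a function of $W^\top x$ and $\|x\|^2$. At a stalled point, $q_1\ge K/2$. If $\|x\|\le4\sqrt K$, then $q_2\le K/4$. Otherwise, $q_2<K$ and $q_3\ge24K$. In both cases $\pi_2=0$, so $\nabla_z\Phi=\pi_1\nabla F$ and Lemma 8 applies.

For $n=1$, we have $\sum_jh_j\le\|y\|^2$. On $\partial\mathcal C$, (14) gives $q_1\le84K$, whereas $q_2<K$ and $q_3=216K$. Where $\|y\|^2\le K/100$, it gives $q_1\le-K/4$, while $q_3<-K$. This proves the two formulas for $\hat f$.

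To prove (20), consider each active term.

- If $\pi_1>0$, then $q_1\ge-K/8$. Lemma 9 gives $\langle\nabla q_1,X\rangle\ge F_W\ge3K/8$.
- On $\mathcal S$, (16) gives $\langle\nabla q_2,X\rangle\ge cK$.
- If $\pi_3>0$, then $q_3\ge-K/8$, so $\|x\|\ge3\sqrt K$. Now (18) gives $\langle\nabla q_3,X\rangle\ge cK^{3/2}$. ∎

Let $S_t$ be the flow of $\dot x=-X(x)$. Grönwall's inequality only bounds its Jacobian by $e^{CKt}$. Identity (17) gives a bound that is uniform in time.

**Lemma 12.** *For $x\in\mathcal C$, $t\ge0$, and every unit vector $e$,*

$$\|S_t'(x)e\|\le C\sqrt K,\qquad|\langle\nabla\hat f,S_t'(x)e\rangle|\le C\big(\sqrt K+\pi_3K\big),$$

*where $\nabla\hat f$ and $\pi_3$ are evaluated at $S_t(x)$.*

*Proof.* By (18), the flow stays in $\mathcal C$. By (17), every $s_j$ solves the same scalar equation

$$\dot s=-\psi(s),\qquad\psi(s)=256\Big(\frac{Ks}{1+s}+\sqrt K\,s\Big).$$

Let $\Theta$ be its time-$t$ map. Then $\Theta'(s)=\psi(\Theta(s))/\psi(s)\in(0,1]$ for $s>0$. Since $\psi$ is concave,

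$$0\le\frac{\Theta''(s)}{\Theta'(s)}=\frac{\psi'(\Theta(s))-\psi'(s)}{\psi(s)}\le\frac{\psi'(0)-\psi'(s)}{\psi(s)}\le2.\tag{21}$$

The flow multiplies each $y_j$ by a scalar $\lambda_j\in(0,1]$, where

$$\lambda_j^2=\int_0^1\Theta'\big(s_{j-1}+r\|y_j\|^2\big)\,dr.$$

The derivative in direction $e$ of the argument of $\Theta'$ is at most $2\|y\|$ in absolute value. Writing $\lambda_j'$ for the derivative of $\lambda_j$ in that direction, we get

$$\lambda_j|\lambda_j'|\le\|y\|\int_0^1\Theta''\big(s_{j-1}+r\|y_j\|^2\big)\,dr.$$

By (21), this implies $|\lambda_j'|\le2\|y\|\lambda_j$. Multiplying the same inequality by $\|y_j\|^2$ and summing gives

$$\sum_j\|y_j\|^2\lambda_j|\lambda_j'|\le\|y\|\int_0^{\|y\|^2}\Theta''\le\|y\|.\tag{22}$$

Consequently, $\sum_j\|y_j\|^2(\lambda_j')^2\le2\|y\|^2$. The $j$-th block of $S_t'(x)e$ is $\lambda_je_j+\lambda_j'y_j$, and $\|y\|\le9\sqrt K$. This proves the first bound.

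At $S_t(x)$, the $j$-th blocks of $\nabla q_1$ and $\nabla q_2$ have norm at most $C\lambda_j\|y_j\|$. For $q_1$, this uses (15) and $n=1$. By (22), both gradients have inner product at most $C\sqrt K$ in absolute value with $S_t'(x)e$. For $\nabla q_3$, the first bound gives $CK$. ∎

**Lemma 13.** *There is a $C\sqrt K$-Lipschitz bijection $\varphi:\mathcal C\to\mathcal C$ with $\hat f(\varphi(u))=\frac{27}8\|u\|^2$.*

*Proof.* Along the flow, $\|y\|$ decreases at least exponentially. By (18), the flow crosses $\partial\mathcal C$ only inward. So each point of $\mathcal S$ lies on the trajectory of exactly one boundary point. By Lemma 11, $\hat f$ decreases strictly from $216K$ to $K/10^4$ along the part of that trajectory in $\mathcal S$.

Define $r_0$ by $\frac{27}8r_0^2=K/10^4$. For $r_0\le\|u\|\le8\sqrt K$, put

$$\varphi(u)=S_{t(u)}\big(8\sqrt K\,u/\|u\|\big),$$

where $t(u)$ is chosen so that $\hat f(\varphi(u))=\frac{27}8\|u\|^2$. This maps the annulus bijectively onto $\mathcal S$. It is $C^1$ by (20) and the implicit function theorem.

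The map $u\mapsto8\sqrt K\,u/\|u\|$ has derivative $O(1)$ on the annulus. Differentiate the equation defining $t(u)$, and use Lemma 12 and (20):

$$\|\nabla t(u)\|\le C\,\frac{\sqrt K+\pi_3K}{K+\pi_3K^{3/2}}=\frac C{\sqrt K}.$$

Therefore $\|\varphi'(u)\|\le C\sqrt K+\|X\|\,\|\nabla t(u)\|\le C\sqrt K$.

On the inner ball, set $\varphi(0)=x_*$ and

$$\varphi(u)=x_*+\frac{\|u\|}{r_0}\Big(\varphi\big(r_0u/\|u\|\big)-x_*\Big).$$

This is a bijection onto $\{\|y\|^2\le K/100\}$ and obeys the same derivative bound. Since $\hat f=q_2$ there, the required identity still holds. The two definitions agree on $\|u\|=r_0$, so $\varphi$ is $C\sqrt K$-Lipschitz on the whole ball. ∎

**Theorem 6.** *Let $\sigma\ge0$, and let $LD^2/\epsilon$ exceed an absolute constant. Consider $L$-smooth functions $f$ on a ball $\mathcal C$, with gradient variance at most $\sigma^2$. Require that $f\circ\varphi$ be a positive multiple of $\|u\|^2$ for some $\Lambda$-Lipschitz bijection $\varphi$ from a ball $\mathcal U$ onto $\mathcal C$, with $\Lambda\operatorname{diam}\mathcal U\le D$. In a dimension polynomial in the parameters, this class requires*

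$$\Omega\!\left(\frac{LD^2}\epsilon+\frac{L\sigma^2D^4}{\epsilon^3}\right)$$

*queries.*

*Proof.* In Lemma 13, the Lipschitz constant times the diameter is at most $CK$. Put $\ell=D/(CK)$ and $f(x)=(8\epsilon/K)\hat f(x/\ell)$, with change of variables $\ell\varphi$.

By Lemma 11, $f$ is $C\epsilon K/D^2$-smooth. We may therefore take an even $K$ of order $LD^2/\epsilon$. The $p$-oracle has variance at most $C(\epsilon/D)^2(1/p-1)$, so we may take $1/p=\max\{1,c\sigma^2D^2/\epsilon^2\}$. By Lemma 10, the class requires $K/(128p)$ queries. ∎

## 6 Conclusion

Frictionless Hamiltonian Descent accelerates whenever a Lipschitz virial field exists, and it does not need to know that field. This gives the optimal convex exponents for functions that are convex after an unknown regular change of variables. When the change of variables is only assumed Lipschitz, stochastic gradient descent is already optimal up to logarithms in high dimension.

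Three questions remain open. Theorem 5 proves sharpness in $\zeta$ for all functions with a virial field, and does not determine the best dependence on the separate constants in (12). The exponents for changes of variables with a Hölder derivative are not determined here. Finally, our algorithm uses bounds on the problem constants, and an adaptive reset rule would be useful.
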